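\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Asymptotically Sharp Lower Bounds for the Discrepancy of\\ Latin Hypercube Samples over VC Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doerr, Doerr, and Gnewuch proved that a Latin hypercube sample of $N\ge1600d$ points in dimension $d\ge2$ has expected star discrepancy $\Omega(\sqrt{d/N})$. We study how far this bound can be improved and extended. For every countable family of test sets of VC dimension at most $V\le N$, we express the expected discrepancy of a Latin hypercube sample by a Gaussian width, up to a factor $1\pm\eps$ and an additive error $O(\eps^{-3}(V/N)\log(eN/V))$. The constants do not depend on $d$. We deduce that if independent points have discrepancy of order $\sqrt{V/N}$ on a family of convex sets, then so do Latin hypercube samples, provided that $N/V$ and $V/\log(2d)$ are large enough. We also show that, as $d$ and $N/d$ tend to infinity, the expected star discrepancy of a Latin hypercube sample is $(\kappa+o(1))\sqrt{d/N}$ with $0.451<\kappa<0.722$, at least five percent below that of independent points.
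\end{abstract}

\section{Introduction}

Discrepancy quantifies how evenly the nodes of a cubature rule or the runs of an experimental design are spread. Let $P$ be a multiset of $N$ points in $[0,1)^d$, let $\lambda$ be the Lebesgue measure, and let $\cC$ be a family of Borel subsets of $[0,1)^d$, called \emph{test sets}. We put
\[
D_N(P,\cC):=\sup_{A\in\cC}\Big|\frac{|P\cap A|}{N}-\lambda(A)\Big|.
\]
Families of test sets are assumed to be nonempty and countable. The \emph{VC dimension} of $\cC$ is the largest size of a finite set all of whose subsets are traces of members of $\cC$. The anchored boxes $[0,x)=\prod_j[0,x_j)$, for which rational corners suffice, have VC dimension $d$. They give the \emph{star discrepancy} $D_N^*(P)$, which controls the integration error through the Koksma--Hlawka inequality.

Heinrich et al.\ \cite{HNWW01} showed that there are point sets with $D_N^*(P)\le C\sqrt{d/N}$, and by recent work of Suzuki \cite{Suz26} one may take $C=2.3463$ for all $d$ and $N$. Lower bounds for arbitrary point sets are due to Hinrichs \cite{Hin04} and Dick \cite{Dic26}. The exact order is known for some random constructions. Doerr determined it for Monte Carlo points, that is, independent uniform points \cite{Doe14}, and for jittered sampling with at least $d^d$ points \cite{Doe22}. For Latin hypercube samples, the upper bound of Gnewuch and Hebbinghaus \cite{GH21} and the lower bound of Doerr, Doerr, and Gnewuch \cite{DDG18} give the Monte Carlo order $\sqrt{d/N}$.

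The proof in \cite{DDG18} builds a box with too many points one coordinate at a time. It relies on the product structure of boxes and gives a constant of about $10^{-4}$. This leaves two questions:
\begin{itemize}
\item[(a)] For which other test sets does Latin hypercube sampling fail to improve the Monte Carlo order?
\item[(b)] How large can the constant for anchored boxes be made, and is it the same as for Monte Carlo points?
\end{itemize}

For a single integrand, Stein \cite{Ste87} showed that Latin hypercube sampling asymptotically removes the additive part of the variance. Owen \cite{Owe92} and Loh \cite{Loh96} proved the corresponding central limit theorems. For anchored boxes, the associated Gaussian process is known from the theory of rank statistics \cite{Rue76}. These limit theorems keep the dimension and the integrands fixed. They do not cover the case where $N$ is a large multiple of $d$ and exponentially many test sets matter.

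In this note we prove a version of Stein's formula for the discrepancy over any VC class, with an error term that does not involve $d$ (Theorem~\ref{main}). We use it to answer (a) for families of convex sets with Monte Carlo discrepancy of maximal order and VC dimension large compared with $\log d$ (Theorem~\ref{convex}). Concerning (b), we show that the best constant converges as $d,N/d\to\infty$ and is strictly smaller than for Monte Carlo points (Theorem~\ref{star}). We locate it between $0.451$ and $0.722$, but do not determine its exact value.

\section{Discrepancy Bounds for General Test Sets}

We write $[N]:=\{1,\dots,N\}$ and call the intervals $[(i-1)/N,i/N)$, $i\in[N]$, \emph{strata}. The following sampling scheme is due to McKay, Beckman, and Conover \cite{MBC79}.

\begin{definition}
Let $\pi_1,\dots,\pi_d$ be uniform random permutations of $[N]$ and let $u_{n,j}$, $n\in[N]$, $j\in[d]$, be uniform on $(0,1]$, all independent. The points $X_1,\dots,X_N$ with coordinates $X_{n,j}=(\pi_j(n)-u_{n,j})/N$ form a \emph{Latin hypercube sample}.
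\end{definition}

Throughout, $X$ is a Latin hypercube sample and $Y$ consists of $N$ Monte Carlo points. The known bounds are as follows; see \cite{GPW21} for a refinement of the first one.

\begin{theorem}[\cite{GH21,DDG18}]\label{old}
With probability $1-\exp(-\Omega(d))$ we have $D^*_N(X)\le2.65\sqrt{d/N}$. There is a constant $K>0$ such that, if $d\ge2$ and $N\ge1600d$, then
\[
\E D_N^*(X)\ge K\sqrt{d/N}\qquad\text{and}\qquad
\PP\big(D_N^*(X)<K\sqrt{d/N}\,\big)\le\exp(-\Omega(d)).
\]
\end{theorem}

The $j$th \emph{main effect} $f_j$ of $f\in L^2([0,1)^d)$ is obtained from $f-\int f$ by integrating out all variables except $x_j$. Let $f_{j,N}$ be the step function obtained by averaging $f_j$ over each stratum, and let $f_{j,\infty}:=f_j$. For $N\in\N\cup\{\infty\}$ we define the \emph{residual}
\[
R_Nf:=f-\int f-\sum_{j=1}^df_{j,N}.
\]
Each $R_N$ is an orthogonal projection, and $R_1f=f-\int f$. Let $W$ be white noise, that is, the centered Gaussian process on $L^2$ with $\E W(f)W(g)=\int fg$. The \emph{Gaussian widths} of $\cC$ are
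\[
w_N(\cC):=\E\sup_{A\in\cC}|W(R_N1_A)|.
\]
The ranges of $R_\infty$, $R_N$, and $R_1$ are nested, so Jensen's inequality gives $w_\infty\le w_N\le w_1$.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. Let $d,V,N\in\N$ with $V\le N$, let $\eps\in(0,1]$, and let $\cC$ have VC dimension at most $V$. Put $w:=w_N(\cC)$ and $\eta:=C\eps^{-3}\frac VN\log\frac{eN}V$. Then
\begin{equation}\label{mainE}
(1-\eps)\frac{w}{\sqrt N}-\eta\ \le\ \E D_N(X,\cC)\ \le\ (1+\eps)\frac{w}{\sqrt N}+\eta
\end{equation}
and
\begin{equation}\label{mainP}
\PP\Big(D_N(X,\cC)<(1-\eps)\frac{w}{\sqrt N}-\eta\Big)\le2\exp(-c\eps^4w^2).
\end{equation}
The bounds \eqref{mainE} also hold for $Y$ in place of $X$, with $w:=w_1(\cC)$.
\end{theorem}

In particular, if the test sets have no main effects, then $X$ and $Y$ have the same expected discrepancy up to the stated errors. This can fail by a factor of almost $N$ when the VC dimension is unrestricted. To see it, fix $N\ge2$ and divide the cube into $N^d$ cells. Let $\cC$ consist of all unions of $N^2$ distinct cells such that each stratum of each coordinate is used by exactly $N$ of them, and any two of them share a stratum in some coordinate. These sets have no main effects. Each contains at most one point of $X$, so $D_N(X,\cC)\le1/N$ for $d\ge3$. On the other hand, list the cells of $Y$ as the rows of an array with entries in $[N]$. Complete each column, independently and in random order, to one that contains each entry $N$ times. With probability tending to $1$ as $d\to\infty$, any two rows agree in some column and differ in another. Then $Y$ lies in a member of $\cC$, and hence $\E D_N(Y,\cC)\to1$.

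Our second result allows main effects. Call a set \emph{orthoconvex} if it meets every axis-parallel line in a possibly empty interval. All convex sets are orthoconvex, and so are all unions of anchored boxes.

\begin{theorem}\label{convex}
For every $\alpha>0$ there are $c_\alpha,C_\alpha>0$ with the following property. Let $\cC$ be a family of orthoconvex subsets of $[0,1)^d$ of VC dimension at most $V$, where $V\ge C_\alpha\log(2d)$ and $N\ge C_\alpha V$. If $\E D_N(Y,\cC)\ge\alpha\sqrt{V/N}$, then
\[
\E D_N(X,\cC)\ge c_\alpha\sqrt{V/N}\qquad\text{and}\qquad
\PP\big(D_N(X,\cC)<c_\alpha\sqrt{V/N}\,\big)\le2\exp(-c_\alpha V).
\]
\end{theorem}

For large $V$ and $N/V$, the assumption on $Y$ holds whenever $\cC$ contains $e^{\Omega(V)}$ sets whose pairwise symmetric differences have volume $\Omega(1)$. This follows from Sudakov's inequality and Theorem~\ref{main}. One example with $V=d+1$ is given by half-spaces: take those through the center of the cube with normals in a code in $\{-1,1\}^d$ of size $e^{\Omega(d)}$ and distance $d/4$. Euclidean balls, which approximate half-spaces, are another.

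Neither the lower bound on $V$ nor the geometric assumption can be dropped. For $d=2^V$ consider the $d$ sets $\{x_j<1/2\}$. For any $d$ and $V\ge2$ consider all unions of the slabs $\{(i-1)/V\le x_1<i/V\}$. Both families have VC dimension at most $V$ and $w_1=\Omega(\sqrt V)$. Yet $D_N(X,\cC)=0$ if $N$ is even or a multiple of $V$, respectively.

Finally, we return to anchored boxes.

\begin{theorem}\label{star}
There is a constant $\kappa\in(0.451,0.722)$ such that, as $d\to\infty$ and $N/d\to\infty$,
\[
\E D_N^*(X)=(\kappa+o(1))\sqrt{d/N},
\]
and $\PP(D_N^*(X)<K\sqrt{d/N})\le\exp(-\Omega(d))$ for every fixed $K<\kappa$. If $d$ and $N/d$ are sufficiently large, then
\[
0.52\le\frac{\E D_N^*(X)}{\E D_N^*(Y)}\le0.95 .
\]
Moreover, there are absolute constants $c,C>0$ such that this ratio is at most $1-c$ for all $d\ge1$ and $N\ge Cd$.
\end{theorem}

For $K>\kappa$ both lower bounds in Theorem~\ref{old} fail, the second one by Markov's inequality. Thus $\kappa$ is the asymptotically optimal constant in that theorem.

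\section{Proof of Theorem~\ref{main}}

We split $X$ into blocks of bounded size and condition on the strata that each block uses. The blocks then become independent and retain almost all of the variance. We first collect the tools for this argument. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the $L^2$-norm.

We use the following facts about centered Gaussian processes, see \cite{BLM13,Ver18}. If $\E(G_s-G_t)^2\le\E(G'_s-G'_t)^2$ for all $s,t$, then $\E\sup G\le\E\sup G'$ (Sudakov--Fernique). If $M$ of the variables have pairwise $L^2$-distances at least $\gamma$, then $\E\sup G\ge c\gamma\sqrt{\log M}$ (Sudakov). The maximum of $M$ variables of variance at most $1$ has mean at most $\sqrt{2\log M}$.

Let $\cC$ have VC dimension at most $V\le N$, and let $\delta\in(0,1]$. By Sauer's lemma, $\cC$ has at most $(eN/V)^V$ traces on $N$ points. By Haussler's theorem \cite{Hau95}, there are at most $\exp(CV\log(e/\delta))$ members of $\cC$ such that each $A\in\cC$ satisfies $\|1_A-1_{A'}\|\le\delta$ for one of them, $A'$. Dudley's entropy bound therefore gives $w_1(\cC)\le C\sqrt V$ and, for every orthogonal projection $\Pi$,
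\begin{equation}\label{dudley}
\E\sup\big\{|W(\Pi(1_A-1_{A'}))|:\ A,A'\in\cC,\ \|\Pi(1_A-1_{A'})\|\le\delta\big\}\le C\delta\sqrt{V\log(e/\delta)}.
\end{equation}

The next theorem combines generic chaining for two distances with the majorizing measure theorem \cite[Theorems 2.2.23 and 2.4.1]{Tal14}. It is needed only for the upper bound in \eqref{mainE}.

\begin{theorem}\label{chain}
Let $(Z_t)_{t\in[M]}$ be a centered process, $(G_t)_{t\in[M]}$ a centered Gaussian process, and $B>0$. Suppose that for all $s,t$ and all $u>0$,
\[
\PP(|Z_s-Z_t|\ge u)\le2\exp\big(-\min\{u^2/\E(G_s-G_t)^2,\ u/B\}\big).
\]
Then $\E\max_{s,t}|Z_s-Z_t|\le C(\E\max_tG_t+B\log M)$.
\end{theorem}

For a single permutation, inequality \eqref{BL} below and its proof go back to Carlen, Lieb, and Loss \cite{CLL06} and Barthe et al.\ \cite{BCLM11}. We include the argument to show that nothing depends on $d$.

\begin{lemma}\label{product}
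Let $J_1,\dots,J_m$ be a partition of $[N]$. Let $F_b\ge0$ and $U_b\in[0,B]$ be bounded measurable functions of $(X_n)_{n\in J_b}$. Then
\begin{equation}\label{BL}
\E\prod_bF_b\le\prod_b(\E F_b^2)^{1/2}.
\end{equation}
For $U:=\sum_bU_b$ and $\eps\in(0,1]$ we have
\begin{equation}\label{chernoff}
\E\exp\Big(\frac{\eps}{2B}\big(|U-\E U|-\eps\E U\big)\Big)\le2 .
\end{equation}
\end{lemma}

\begin{proof}
After averaging over the $u_{n,j}$ and using Jensen's inequality, we may assume that $F_b$ depends only on the restriction of $\pi=(\pi_1,\dots,\pi_d)$ to $J_b$. By continuity we may assume $F_b>0$. Let $\mathcal LF(\pi):=\sum_\tau(F(\pi\tau)-F(\pi))$, where $\tau$ runs over the transpositions in each of the $d$ symmetric groups. This set is invariant under conjugation, so $\pi\tau$ may be replaced by $\tau\pi$ in the sum. Hence $g_b:=e^{t\mathcal L}(F_b^2)$ also depends only on the restriction of $\pi$ to $J_b$.

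For fixed $\tau$, at most two of the ratios $\rho_b:=g_b(\pi\tau)/g_b(\pi)$ differ from $1$. By the inequality of arithmetic and geometric means, $\Psi:=\prod_bg_b^{1/2}$ satisfies
\[
\partial_t\Psi=\Psi\sum_\tau\frac12\sum_b(\rho_b-1)\ge\Psi\sum_\tau\Big(\prod_b\rho_b^{1/2}-1\Big)=\mathcal L\Psi .
\]
Thus $\E\Psi$ is nondecreasing in $t$. Comparing $t=0$ with $t\to\infty$ gives \eqref{BL}.

Now let $\theta:=\eps/(2B)$ and $F_b:=e^{\pm\theta U_b}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, inequality \eqref{BL} gives $\log\E e^{\pm\theta U}\le\pm\theta\E U+\theta\eps\E U$. This implies \eqref{chernoff}.
\end{proof}

The residual of a bounded function need not be bounded uniformly in $d$. Ottaviani's stopping argument provides a substitute.

\begin{lemma}\label{moment}
Let $|h|\le1$ and $r:=R_Nh$, where $N\in\N\cup\{\infty\}$. For every $t\ge0$ we have $\int r^2e^{t|r|}\le C_t\|r\|^2$, where $C_t$ depends only on $t$.
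\end{lemma}

\begin{proof}
Under $\lambda$, the functions $a_j:=h_{j,N}$ are independent and centered. They satisfy $|a_j|\le2$, $\sum_j\|a_j\|^2\le1$, and $|r+\sum_ja_j|\le2$. In particular, the sums $b_j:=a_{j+1}+\dots+a_d$ satisfy $\int e^{s|b_j|}\le2\exp(s^2e^{2s})$ for all $s\ge0$.

Let $\tau$ be the first $j$ with $|a_1+\dots+a_j|>5$, and let $\tau=\infty$ if there is none. On $\{\tau=\infty\}$ we have $|r|\le7$. On $\{\tau=j\}$ we have $|r|\le9+|b_j|$, and $b_j$ is independent of this event. Therefore
\[
\int r^2e^{t|r|}\le e^{7t}\|r\|^2+C'_t\,\lambda(\tau<\infty).
\]
By Chebyshev's inequality, $\lambda(|b_j|\le2)\ge3/4$. If $\tau=j$ and $|b_j|\le2$, then $|r|>1$. Hence $\lambda(\tau<\infty)\le\frac43\|r\|^2$.
\end{proof}

The next lemma uses Lindeberg's method with a smoothed maximum, as in \cite{Cha05,CCK13}. We bound the replacement error by the maximum itself, so that the number of summands does not appear. For a vector $z$, let $\max z$ be its largest entry.

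\begin{lemma}\label{lindeberg}
Let $\xi_1,\dots,\xi_m$ be independent centered random vectors in $[-B,B]^M$. Let $G$ be centered Gaussian with the covariance of $\xi:=\sum_b\xi_b$. Then, for all $z\in\R^M$ and $\eps\in(0,1]$,
\[
|\E\max(z+\xi)-\E\max(z+G)|\le\eps\,\E\max G+CB\eps^{-1}\log M .
\]
\end{lemma}

\begin{proof}
Let $\beta:=c\eps/B$ with $c$ small, and let $\Phi(y):=\beta^{-1}\log\sum_ie^{\beta y_i}$. This function is convex, its gradient is a probability vector, and $0\le\Phi(y)-\max y\le\beta^{-1}\log M$. Write $G=\sum_bG_b$ with independent centered Gaussian vectors $G_b$ having the covariances of the $\xi_b$.

Fix $y\in\R^M$, and let $\langle\cdot\rangle$ denote the average over $i\in[M]$ with weights $\nabla\Phi(y)$. For $\zeta\in\{\xi_b,G_b\}$ put $u_i:=\beta(\zeta_i-\langle\zeta\rangle)$. Then
\[
I(y,\zeta):=\E\Phi(y+\zeta)-\Phi(y)=\beta^{-1}\E\log\langle e^u\rangle .
\]
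Since $\langle u\rangle=0$, the number $x:=\langle e^u\rangle-1$ satisfies $0\le x\le\langle u^2e^{|u|}\rangle$ and $|x-\frac12\langle u^2\rangle|\le\langle|u|^3e^{|u|}\rangle$. Using $|\log(1+x)-x|\le x^2\le\langle u^4e^{2|u|}\rangle$, we obtain
\[
\big|\log\langle e^u\rangle-\tfrac12\langle u^2\rangle\big|\le2\langle|u|^3e^{3|u|}\rangle .
\]
Each $u_i$ is either bounded by $2\beta B$ or centered Gaussian with standard deviation at most $2\beta B$. In both cases $\E|u_i|^3e^{3|u_i|}\le C\beta B\,\E u_i^2$. As $\E\langle u^2\rangle$ is the same for both choices of $\zeta$,
\begin{equation}\label{onestep}
|I(y,\xi_b)-I(y,G_b)|\le C\beta B\min\{I(y,\xi_b),I(y,G_b)\}.
\end{equation}

Independently for each $b$, let $\zeta_b$ be $\xi_b$ with probability $t$ and $G_b$ otherwise. Put $Z:=\sum_b\zeta_b$, $y_b:=z+Z-\zeta_b$, and $\varphi_z(t):=\E\Phi(z+Z)$. Then $\varphi_z'(t)=\sum_b\E[I(y_b,\xi_b)-I(y_b,G_b)]$. By \eqref{onestep} and convexity,
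\[
|\varphi_z'(t)|\le C\beta B\sum_b\E[\Phi(z+Z)-\Phi(y_b)]
\le C\beta B\,\E[\nabla\Phi(z+Z)\cdot Z]\le C\beta B\,\varphi_0(t).
\]
For $z=0$ this gives $\varphi_0(t)\le2\varphi_0(0)$ on $[0,1]$. For general $z$ it then gives $|\varphi_z(1)-\varphi_z(0)|\le\eps\varphi_0(0)$. Replacing $\Phi$ by the maximum completes the proof.
\end{proof}

The last lemma reduces VC classes to finite families. Its proof combines the classical double sampling argument with Hoeffding's comparison of sampling with and without replacement \cite{Hoe63}.

\begin{lemma}\label{small}
Let $L\ge1$. Let $\cH$ be a family of sets of volume at most $L/N$ that has at most $e^L$ traces on any $N$ points. Then $\E\sup_{H\in\cH}|Y\cap H|\le CL$ and $\E\sup_{H\in\cH}|X\cap H|\le CL$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first expectation. Symmetrization and the maximal inequality for $e^L$ Rademacher sums give $\tau\le L+2\sqrt{2L\tau}$. Hence $\tau\le CL$.

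Let $J$ be a uniform random subset of $[N]$, independent of $X$, and put $X':=(X_n)_{n\in J}$ and $X'':=(X_n)_{n\notin J}$. By symmetry it suffices to bound $\E\sup_H|X''\cap H|$. For each trace on $X'$, choose the first member of $\cH$ with this trace in a fixed enumeration. This gives a family $\cH'$ of at most $e^L$ sets, determined by $X'$. Given $X$, there are at most $e^{2L}$ index sets $\{n:X_n\in H\triangle H'\}$ with $H,H'\in\cH$. One of size $s$ misses $J$ with probability $2^{-s}$, so the largest one that misses $J$ has expected size at most $CL$. It follows that
\[
\E\sup_{H\in\cH}|X''\cap H|\le\E\max_{H\in\cH'}|X''\cap H|+CL .
\]

Given $J$ and $X'$, the $m:=N-|J|$ points of $X''$ form a Latin hypercube sample on the unused strata. Each has the uniform distribution $\nu$ on the product of these strata. By \eqref{chernoff} with $\eps=B=1$, the conditional mean of the last maximum is at most $2m\sup_{H\in\cH}\nu(H)+CL$.

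Given only $J$, the sets of unused strata are independent uniform $m$-sets. We can generate them as follows: for each $j$, take the strata hit by $Y_{1,j},\dots,Y_{m,j}$ and enlarge this set uniformly at random to size $m$. By symmetry, each of $Y_1,\dots,Y_m$ has distribution $\nu$ conditionally on the enlarged sets. Jensen's inequality now gives $\E[m\sup_H\nu(H)\mid J]\le\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
After rescaling $\eps$, it suffices to treat $\eps\le1/2$ and to obtain factors $1\pm C\eps$. Let $L:=C_0V\log(eN/V)$ with $C_0$ a large absolute constant, so that $w^2\le L$.

\emph{Step 1: a finite family.} Apply Haussler's theorem with $\delta=\sqrt{V/N}$. Let $\cF$ consist of the constants $0$ and $1$ and the indicators of the selected sets and of their complements. Then $|\cF|\le e^L$. Put
\[
S(f):=\sum_nf(X_n)-N\int f,\qquad T:=\max_{f\in\cF}S(f),\qquad g:=\sqrt N\,\E\max_{f\in\cF}W(R_Nf).
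\]
Clearly $T\le ND_N(X,\cC)$. Lemma~\ref{small}, applied to the sets $A\triangle A'$, and \eqref{dudley} give
\begin{equation}\label{finite}
N\,\E D_N(X,\cC)\le\E T+CL,\qquad \sqrt Nw-CL\le g\le\sqrt Nw .
\end{equation}
The same reduction works for $Y$ and $R_1$. Lemma~\ref{lindeberg} with $B=1$ and $z=0$ then proves the assertion about $Y$. It remains to compare $T$ with $g$.

\emph{Step 2: independent blocks.} Let $k:=\lceil\eps^{-2}\rceil\ge4$. If $N<k$, then $ND_N(X,\cC)$ and $\sqrt Nw$ are at most $kL$, and there is nothing to prove. Otherwise partition $[N]$ into at most $N/k$ blocks $J_b$ of sizes $k_b\in[k,2k)$. Let $\cG$ be the $\sigma$-algebra generated by the sets $\pi_j(J_b)$. Given $\cG$, the blocks $(X_n)_{n\in J_b}$ are independent. Define
\[
Z_b(f):=\sum_{n\in J_b}R_Nf(X_n),\qquad\mu_b(f):=\E[Z_b(f)\mid\cG],\qquad\xi_b(f):=Z_b(f)-\mu_b(f),
\]
and $\mu:=\sum_b\mu_b$. Since $X$ integrates each $f_{j,N}$ exactly, $S=\mu+\sum_b\xi_b$. The sum of $f-R_Nf$ over a block is $\cG$-measurable. Hence $\xi_b(f)$ is also the conditionally centered sum of $f$ over the block, and $|\xi_b(f)|\le2k$ for $f\in\cF$.

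\emph{Step 3: conditional variances.} Let $h\in\cF-\cF$, $r:=R_Nh$, and $\sigma:=\|r\|\le1$. Consider two random points $U,U'$ generated independently in each coordinate as follows. With probability $p$ they receive the same uniform stratum, and otherwise a uniform pair of distinct strata. Their positions within the strata are independent and uniform.

In one coordinate, the associated conditional expectation operator fixes constants, multiplies centered step functions by $\rho:=p-(1-p)/(N-1)$, and annihilates functions with mean zero on each stratum. Take the tensor product over the coordinates. Since $r$ is orthogonal to all step functions of a single coordinate, we obtain $|\E r(U)r(U')|\le\rho^2\sigma^2$.

Two distinct points of $X$ correspond to $p=0$. Therefore
\[
|\E Z_b(h)^2-k_b\sigma^2|\le\frac{k_b(k_b-1)}{(N-1)^2}\,\sigma^2\le2\sigma^2 .
\]
Two copies of a point of block $b$ that are independent given $\cG$ correspond to $p=1/k_b$. Then $0\le\rho\le1/k_b$, and so
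\begin{equation}\label{muvar}
\E\mu_b(h)^2\le\sigma^2 .
\end{equation}
Consequently $Q(h):=\sum_b\E[\xi_b(h)^2\mid\cG]$ satisfies $|\E Q(h)-N\sigma^2|\le3N\sigma^2/k$. The $b$th summand of $Q(h)$ lies in $[0,4k^2]$ and depends only on block $b$. Put
\[
\Delta:=\max_{h\in\cF-\cF}\big(|Q(h)-\E Q(h)|-\eps\E Q(h)\big)\ge0 .
\]
By \eqref{chernoff} we have $\E\exp(\eps\Delta/(8k^2))\le2e^{2L}$. Hence
\begin{equation}\label{Delta}
\E\sqrt{\Delta L}\le C\eps^{-3}L,\qquad\PP\big(\sqrt{\Delta L}>C\eps^{-3}L\big)\le e^{-L}.
\end{equation}

Given $\cG$, let $(G_f)_{f\in\cF}$ be centered Gaussian with the conditional covariance of $\sum_b\xi_b$. Its increments have variances $Q(h)$, and
\[
\big|Q(h)-N\|R_Nh\|^2\big|\le C\eps N\|R_Nh\|^2+\Delta .
\]
Compare $G$ with multiples of $\sqrt NW(R_Nf)$ in both directions by the Sudakov--Fernique inequality. In each direction, add independent centered Gaussians of variance $\Delta/2$ to the dominating process. This gives
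\begin{equation}\label{Gg}
\big|\E[\max G\mid\cG]-g\big|\le C\eps g+\sqrt{\Delta L}.
\end{equation}

\emph{Step 4: the lower bounds.} Both $\mu(f)$ and $G_f$ change sign when $f$ is replaced by $1-f$. The maxima below are therefore maximum norms, and the symmetry of $G$ yields
\[
0\le\E[\max(\mu+G)\mid\cG]-\E[\max G\mid\cG]\le\max\mu .
\]
Apply Lemma~\ref{lindeberg} conditionally, with $z=\mu$ and $B=2k$. Together with \eqref{Gg} it gives
\begin{equation}\label{conditional}
g-\Theta\le\E[T\mid\cG]\le g+\Theta+\max\mu,\qquad
\Theta:=C\eps g+C\eps^{-3}L+2\sqrt{\Delta L}.
\end{equation}
The lower bound in \eqref{mainE} follows from \eqref{finite}, \eqref{Delta}, and \eqref{conditional}.

Changing block $b$ changes $T$ by at most $k_b$, and $\sum_bk_b^2\le2kN$. The bounded differences inequality, applied given $\cG$, shows that
\[
\PP\big(T<\E[T\mid\cG]-\eps\sqrt Nw\big)\le\exp(-\eps^2w^2/k).
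\]
Combined with the same three estimates and $w^2\le L$, this proves \eqref{mainP}.

\emph{Step 5: the upper bound.} It remains to bound $\E\max\mu$. Let $h,r,\sigma$ be as in Step 3. Inequality \eqref{BL} for blocks of size one and Lemma~\ref{moment} give
\[
\E e^{\pm Z_b(h)/\sqrt k}\le\Big(\int e^{\pm2r/\sqrt k}\Big)^{k_b/2}\le(1+C\sigma^2/k)^k\le1+C\sigma^2 .
\]
By Jensen's inequality the same bound holds for $\mu_b(h)$. Since $|x|^3e^{|x|/2}\le C(\cosh x-1)$, we get
\[
\E|\mu_b(h)|^3e^{|\mu_b(h)|/(2\sqrt k)}\le Ck^{3/2}\sigma^2 .
\]
For $|\theta|\le k^{-3/2}$, Taylor's formula and \eqref{muvar} now show that $\E e^{2\theta\mu_b(h)}\le\exp(C\theta^2\sigma^2)$. As $\mu_b(h)$ depends only on block $b$, inequality \eqref{BL} gives $\E e^{\theta\mu(h)}\le\exp(C\theta^2N\sigma^2/k)$ in the same range.

By Markov's inequality, Theorem~\ref{chain} applies to $\mu$, with the Gaussian process $C\sqrt{N/k}\,W(R_Nf)$ and $B=2k^{3/2}$. Since $\mu(0)=0$, we conclude that
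\[
\E\max\mu\le C\big(g/\sqrt k+k^{3/2}L\big)\le C\eps g+C\eps^{-3}L .
\]
Insert this into \eqref{conditional} and use \eqref{finite} and \eqref{Delta}.
\end{proof}

\section{Proof of Theorem~\ref{convex}}

We need to know that a bounded function which is nearly additive depends essentially on few coordinates. This is a qualitative relative of the theorem of Friedgut, Kalai, and Naor \cite{FKN02}.

\begin{lemma}\label{junta}
For every $\delta\in(0,1]$ there are $\gamma>0$ and $\ell\in\N$, independent of $d$, with the following property. If $|h|\le1$ and $\|R_\infty h\|\le\gamma$, then $\|R_1h-\sum_{j\in J}h_j\|\le\delta$ for some set $J$ of at most $\ell$ coordinates.
\end{lemma}

\begin{proof}
Put $t:=64/\delta^2$, $r:=R_\infty h$, and $a:=\sum_jh_j$. Since $|a|\le2+|r|$, Lemma~\ref{moment} gives
\[
\int e^{\pm ta}\le e^{2t}(e^t+C_t\gamma^2)\le2e^{3t}
\]
if $\gamma\le\delta/2$ is small enough. On the other hand,
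\[
\int e^{th_j}\int e^{-th_j}=\iint\cosh\big(t(h_j(x)-h_j(y))\big)\,dx\,dy\ge1+t^2\|h_j\|^2 .
\]
Multiplying over $j$ gives $\prod_j(1+t^2\|h_j\|^2)\le e^{8t}$, and hence $\sum_j\min\{t^2\|h_j\|^2,1\}\le16t$. Thus $J:=\{j:\|h_j\|>1/t\}$ has at most $16t$ elements, and $\sum_{j\notin J}\|h_j\|^2\le16/t=\delta^2/4$. The claim follows from $R_1h=r+a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{convex}]
If $C_\alpha$ is large, Theorem~\ref{main} for $Y$ with $\eps=1$ gives $w_1(\cC)\ge\alpha\sqrt V/3$. Let $\cA\subseteq\cC$ be a maximal family such that the functions $R_11_A$, $A\in\cA$, have pairwise distances at least $\delta$. By \eqref{dudley},
\[
w_1(\cC)\le\sqrt{2\log(2|\cA|)}+C\delta\sqrt{V\log(e/\delta)}.
\]
For sufficiently small $\delta=\delta(\alpha)$ it follows that $\log(2|\cA|)\ge\alpha^2V/72$.

Let $\gamma$ and $\ell$ be given by Lemma~\ref{junta} for $\delta/4$. The centered functions on $[0,1)$ of total variation at most $4$ form a totally bounded subset of $L^2$. Fix a $\delta/(8\ell)$-net of this set, of size $M=M(\alpha)$.

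Fix $A_0\in\cA$, and consider any $A\in\cA$ for which $h:=1_A-1_{A_0}$ satisfies $\|R_\infty h\|\le\gamma$. By orthoconvexity, $h$ has variation at most $4$ on each axis-parallel line. So each $h_j$ has variation at most $4$. By Lemma~\ref{junta}, the function $R_1h$ is within distance $3\delta/8$ of a sum of at most $\ell$ net elements, each evaluated at one coordinate. There are at most $(1+Md)^\ell$ such sums. Distinct sets $A$ yield distinct sums, because $\cA$ is $\delta$-separated.

A greedy choice therefore gives at least $|\cA|(1+Md)^{-\ell}$ sets whose residuals $R_\infty1_A$ have pairwise distances at least $\gamma$. This number is at least $\exp(\alpha^2V/100)$ when $V\ge C_\alpha\log(2d)$. By Sudakov's inequality,
\[
w_N(\cC)\ge w_\infty(\cC)\ge c\gamma\alpha\sqrt V .
\]
Both claims now follow from Theorem~\ref{main} with $\eps=1/2$, since $\eta\sqrt{N/V}\to0$ as $N/V\to\infty$.
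\end{proof}

\section{Proof of Theorem~\ref{star}}

Let $B_1,B_2,\dots$ be independent standard Brownian motions, independent of $W$. For $s,t\in[0,\infty)^d$ write $|s|:=\sum_js_j$ and $\rho(s,t):=\sum_j\min\{s_j,t_j\}$. We will compare with the process $\Lambda(s):=\sum_jB_j(s_j)$, whose covariance is $\rho$.

\begin{lemma}\label{linear}
The numbers $\ell_d:=\E\max_{|s|=1}\Lambda(s)$ satisfy $(1-o(1))\sqrt{2d}\le\ell_d\le\sqrt{2d}$.
\end{lemma}

\begin{proof}
For $\theta>0$, the maximum of $B_j(u)-\theta u$ over $u\ge0$ is exponential with mean $1/(2\theta)$. Thus $\ell_d\le\theta+d/(2\theta)$, and $\theta=\sqrt{d/2}$ gives the upper bound.

Let $\tau_j$ be the almost surely unique maximizer. Differentiating the mean in $\theta$ gives $\E\tau_j=1/(2\theta^2)=1/d$, and hence $\E B_j(\tau_j)=\sqrt{2/d}$. Also $B_j(\tau_j)\ge0$. By scaling, the law of $(d\tau_j,\sqrt dB_j(\tau_j))$ does not depend on $d$.

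Fix $\gamma\in(0,1)$. For $j\le(1-\gamma)d$ put $s_j:=\tau_j$ if these numbers sum to at most $1$, and $s_j:=0$ otherwise. Give the remaining mass to $s_d$. By independence, $\E B_d(s_d)=0$. The law of large numbers shows that $\E\Lambda(s)\ge(1-\gamma-o(1))\sqrt{2d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{star}]
All widths now refer to anchored boxes, so $V=d$. We use continuous versions of the Gaussian processes.

\emph{Step 1: reduction to boxes of fixed volume.} Each main effect of a box is a step function with one jump, of height at most $1$. Hence $\|(R_N-R_\infty)1_{[0,x)}\|^2\le d/N$. Apply \eqref{dudley} with $\Pi=R_N-R_\infty$ and $A'=\emptyset$, and then Theorem~\ref{main}. As $N/d\to\infty$ we obtain, uniformly in $d$,
\begin{equation}\label{transfer}
w_N=w_\infty+o(\sqrt d),\quad
\sqrt N\,\E D_N^*(X)=w_\infty+o(\sqrt d),\quad
\sqrt N\,\E D_N^*(Y)=w_1+o(\sqrt d).
\end{equation}

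Let $f_s$ be the indicator of $\prod_j[0,e^{-s_j})$, and let $n\in\{1,\infty\}$. Shrink each box until its volume is a multiple of $1/d$. By \eqref{dudley}, this changes $w_n$ by $O(\sqrt{\log(2d)})$. Taking both signs into account, we are left with the largest of $2d$ maxima over boxes of fixed volume. By Gaussian concentration, its mean exceeds the largest of their means by $O(\sqrt{\log(2d)})$. Therefore
\[
w_n=\sup_{a\ge0}\E\max_{|s|=a}W(R_nf_s)+O\big(\sqrt{\log(2d)}\big).
\]

Put $\psi_1(u):=e^u-1$ and $\psi_\infty(u):=e^u-1-u$. We have $\int f_sf_t=e^{-|s|-|t|+\rho(s,t)}$. The $j$th main effects of $f_s$ and $f_t$ have inner product $e^{-|s|-|t|}\psi_1(\min\{s_j,t_j\})$. It follows that the processes
\[
H_1(s):=W(R_1f_s),\qquad H_\infty(s):=W(R_\infty f_s)+e^{-|s|}\sum_jB_j(\psi_\infty(s_j))
\]
have covariances $e^{-|s|-|t|}\psi_n(\rho(s,t))$.

The added sum is negligible. Indeed, $M_j:=\sup_{u>0}|B_j(u)|/(u^{1/3}+u^{2/3})$ is almost surely finite, so it has all moments by Gaussian concentration. Since $\psi_\infty(u)\le\min\{u,u^2\}e^u$, H\"older's inequality bounds the absolute value of the added term by
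\[
2e^{-|s|/3}\sum_jM_js_j^{2/3}\le2e^{-|s|/3}|s|^{2/3}\Big(\sum_jM_j^3\Big)^{1/3}\le C\Big(\sum_jM_j^3\Big)^{1/3}.
\]
With $m_n(d,a):=\E\max_{|s|=a}H_n(s)$ we conclude that
\begin{equation}\label{levels}
w_n=\sup_{a>0}m_n(d,a)+O(d^{1/3}).
\end{equation}

\emph{Step 2: existence of the limit.} We use the convexity argument of Guerra and Toninelli \cite{GT02}. Let $d=d_1+d_2$ and $p_i:=d_i/d$. Given $s^{(i)}\in[0,\infty)^{d_i}$ with $|s^{(i)}|=a$, form $s:=(p_1s^{(1)},p_2s^{(2)})$. For two such vectors we have $\rho=p_1\rho_1+p_2\rho_2$, where $\rho_i:=\rho(s^{(i)},t^{(i)})$. By convexity,
\[
d\,\psi_\infty(\rho)\le d_1\psi_\infty(\rho_1)+d_2\psi_\infty(\rho_2),
\]
with equality if $s=t$. So the increments of $\sqrt dH_\infty(s)$ dominate those of the sum of the corresponding independent processes in dimensions $d_1$ and $d_2$. By the Sudakov--Fernique inequality, $\sqrt d\,m_\infty(d,a)$ is superadditive in $d$. Fekete's lemma shows that $m_\infty(d,a)/\sqrt d$ converges to its supremum over $d$. With \eqref{levels} this gives
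\[
\lim_{d\to\infty}\frac{w_\infty}{\sqrt d}=\kappa:=\sup_{d,a}\frac{m_\infty(d,a)}{\sqrt d}.
\]
The asymptotic formula and the probability bound follow from \eqref{transfer} and \eqref{mainP}.

\emph{Step 3: bounds on $\kappa$.} On $\{|s|=a\}$, the increments of $H_n$ have variance $2e^{-2a}(\psi_n(a)-\psi_n(\rho))$, and those of $\Lambda$ have variance $2(a-\rho)$. For $0\le\rho<a$, convexity gives
\[
\frac{\psi_n(a)}a\le\frac{\psi_n(a)-\psi_n(\rho)}{a-\rho}\le\psi_n'(a).
\]
Also $\E\max_{|s|=a}\Lambda(s)=\sqrt a\,\ell_d$. Write $v:=e^{-a}$. The Sudakov--Fernique inequality and Lemma~\ref{linear} yield
\begin{align}
(1-o(1))\sqrt{2v(1-v+v\log v)}&\le m_\infty(d,a)/\sqrt d\le\sqrt{2v(1-v)\log(1/v)},\label{numL}\\
(1-o(1))\sqrt{2v(1-v)}&\le m_1(d,a)/\sqrt d\le\sqrt{2v\log(1/v)}.\label{numM}
\end{align}
The square root on the left of \eqref{numL} equals $0.4512\ldots$ at $v=0.28$. The right side increases up to the solution $v=0.2356\ldots$ of $(1-2v)\log(1/v)=1-v$, where it equals $0.7215\ldots$, and then decreases. Hence $0.451<\kappa<0.722$.

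\emph{Step 4: comparison with Monte Carlo points.} By \eqref{levels} and \eqref{numM},
\[
1/\sqrt2-o(1)\le w_1/\sqrt d\le\sqrt{2/e}+o(1).
\]
Thus $\liminf w_\infty/w_1\ge0.451\sqrt{e/2}>0.52$.

For $u\le a$ we have $\psi_\infty'(u)\le(1-v)\psi_1'(u)$. The Sudakov--Fernique inequality therefore gives $m_\infty(d,a)\le\sqrt{1-v}\,m_1(d,a)$. For $v\ge0.115$ this factor is below $0.941$. For $v\le0.115$, inequality \eqref{numL} gives $m_\infty(d,a)\le0.664\sqrt d<0.941\sqrt{d/2}$. Hence $\limsup w_\infty/w_1\le0.941$. In view of \eqref{transfer}, this proves the numerical bounds on the ratio.

Finally, fix $d$. The process $W(R_1f_s)$ is the sum of the independent symmetric processes $G_s:=W(R_\infty f_s)$ and $G'_s:=W((R_1-R_\infty)f_s)$. The random variable $\sup|G'|$ is unbounded, so
\[
w_1=\tfrac12\E\big[\sup|G+G'|+\sup|G-G'|\big]\ge\E\max\{\sup|G|,\sup|G'|\}>w_\infty .
\]
Together with the bounds for large $d$, this gives $\sup_dw_\infty/w_1<1$ and $\inf_dw_1/\sqrt d>0$. The last assertion follows because \eqref{transfer} is uniform in $d$.
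\end{proof}

\end{document}
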